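# A short proof of strong convergence for the intermixed method on a symmetric transitive graph with a dominated vertex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong convergence theorem of Sripattanet and Kangtunyakarn for an intermixed iteration in a Hilbert space. As in their theorem, the graph is symmetric and transitive, and its vertex set dominates an initial point. We observe that such a graph is complete. Convergence then follows from one recursive inequality and one weak compactness argument, with no preliminary proof of boundedness or asymptotic regularity and no lemma on nonmonotone real sequences. The summability conditions on successive differences of the parameters are not needed. The printed theorem requires two corrections, both implicit in its original proof: the limits solve a coupled pair of projection equations, and both step sizes must be restricted. We prove the corrected theorem and show by examples that it fails without either correction.

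**MSC:** 47H09; 47H10; 47J25

**Keywords:** Intermixed method; Viscosity approximation; G-variational inequality; G-κ-strictly pseudocontractive mapping

## 1 Introduction

Throughout, $\zeta$ denotes a nonempty closed convex subset of a real Hilbert space $H$, $P_\zeta$ is the metric projection onto it, and $F(T)$ is the fixed-point set of a mapping $T$.

Halpern [7] approximated fixed points of a nonexpansive mapping in norm by pulling each iterate slightly toward an anchor. Moudafi [11] replaced the anchor by the value of a contraction. Yao, Kang and Li [17] ran two such iterations together, each supplying the anchor for the other, and called the result an *intermixed algorithm*; see also [12]. Sripattanet and Kangtunyakarn [14] studied a version in which the mappings are controlled only along the edges of a graph.

Let $G$ be a directed graph with vertex set $V(G)=\zeta$ and edge set $E(G)\subseteq\zeta\times\zeta$. We call $G$ *symmetric* or *transitive* when the relation $E(G)$ has that property. As in [14], a set $X\subseteq\zeta$ *dominates* a vertex $z$ when $X\times\{z\}\subseteq E(G)$.

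**Definition 1.1** ([8, 9, 14, 15]) A mapping $T:\zeta\to H$ has one of the following properties when the corresponding inequality holds on every edge $(x,y)\in E(G)$:

- *G-contraction* with constant $a\in[0,1)$: $\|Tx-Ty\|\le a\|x-y\|$;
- *G-nonexpansive*: $\|Tx-Ty\|\le\|x-y\|$;
- *G-κ-strictly pseudocontractive*, $\kappa\in[0,1)$: $\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2$;
- *G-θ-inverse strongly monotone*, $\theta>0$: $\langle Tx-Ty,x-y\rangle\ge\theta\|Tx-Ty\|^2$.

The first three notions usually also require $T$ to preserve edges. We omit this requirement, which only enlarges the classes.

**Definition 1.2** ([9]) For $\mathcal S:\zeta\to H$, the set $G\text{-}VI(\zeta,\mathcal S)$ consists of the points $x\in\zeta$ such that $\langle\mathcal Sx,y-x\rangle\ge0$ whenever $(x,y)\in E(G)$.

In both definitions the prefix $G$ is dropped when $E(G)=\zeta\times\zeta$.

**Algorithm 1** ([14]) Given $x_0,y_0\in\zeta$, put

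$$
\begin{cases}
x_{n+1}=\delta_nx_n+\eta_nP_\zeta(I-\lambda_1\mathcal S_1)x_n+\mu_nP_\zeta\big(\alpha_nf(y_n)+(1-\alpha_n)\mathcal B_1x_n\big),\\
y_{n+1}=\delta_ny_n+\eta_nP_\zeta(I-\lambda_2\mathcal S_2)y_n+\mu_nP_\zeta\big(\alpha_ng(x_n)+(1-\alpha_n)\mathcal B_2y_n\big).
\end{cases}\tag{1}
$$

The mappings and parameters are specified in Theorem 3.2 below.

The main result of [14], also numbered Theorem 3.2, asserts the strong convergence of (1). Its proof establishes in turn boundedness, the vanishing of successive differences, the vanishing of several residuals, a limit superior inequality, and convergence. The second step uses the assumption

$$
\sum_n\big(|\delta_{n+1}-\delta_n|+|\eta_{n+1}-\eta_n|+|\alpha_{n+1}-\alpha_n|\big)<\infty.\tag{2}
$$

We know of no later proof of that particular theorem, but there are two established ways to avoid (2) for related iterations. One proves boundedness and then analyzes the indices at which the distance to the limit increases, as in Maingé [10] and Cianciaruso et al. [6]; a recent lemma of this kind is [4, Lemma 3.1]. The other verifies the hypotheses of a general convergence theorem for strongly quasinonexpansive sequences [2, 3], as Aoyama [1] does for a Halpern scheme with two mappings. The convergence argument then lies in the theorem quoted.

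**Question 1** Can the convergence of (1) be proved directly, without preliminary estimates on the whole sequence and without either of these tools?

We answer this affirmatively. The key is to retain a negative quadratic term that is usually absorbed into the coefficients. Wherever the desired recursion fails, this term confines an auxiliary iterate to a closed ball that misses the solution set. Weak compactness shows that this can happen only finitely often.

The other ingredients have precedents.

- Saejung [13] used a product space to treat a related intermixed method under weaker assumptions. We cite that paper from memory and have not compared its proof with ours in detail.
- The projection estimate behind (9) is standard and appears in Step 5 of [14].
- We recall the device of weighing the residuals against the error term from work of Y. Yao, H.-K. Xu and their coauthors on split feasibility problems.
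- The last two lines of our proof are the elementary core of Xu's sequence lemma [16].

Our contribution is the observation about the graph and the arrangement that makes the preliminary steps unnecessary.

Read literally, [14, Theorem 3.2] is false in two respects. It names the limits as $P_{\mathfrak F_1}f(y_0)$ and $P_{\mathfrak F_2}g(x_0)$, where $\mathfrak F_1,\mathfrak F_2$ are the solution sets, whereas Steps 4 and 5 of its proof use the coupled equations (7) below. It also restricts only $\min\{\lambda_1,\lambda_2\}$, whereas its proof uses the restriction for both step sizes. We prove the theorem with these two corrections and no other added assumption. Section 4 gives counterexamples to the literal readings.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space, and write $\rightharpoonup$ for weak convergence. We use Banach's contraction principle, the weak sequential compactness of bounded closed convex sets, and the following textbook facts [5]. The projection $P_C$ is nonexpansive, and for $u\in C$,

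$$
u=P_Cw\iff\langle w-u,y-u\rangle\le0\quad\text{for all }y\in C.\tag{3}
$$

For finitely many weights $c_j\ge0$ with sum $1$,

$$
\Big\|\sum_jc_jw_j\Big\|^2=\sum_jc_j\|w_j\|^2-\sum_{j<l}c_jc_l\|w_j-w_l\|^2.\tag{4}
$$

The next two lemmas are classical. We include their proofs to keep the paper self-contained.

**Lemma 2.1** *Let $T:C\to C$ be nonexpansive. Then $F(T)$ is closed and convex. If $z_n,q\in C$, $z_n\rightharpoonup q$ and $z_n-Tz_n\to0$, then $Tq=q$.*

*Proof* A point $q\in C$ is fixed if and only if $\|Tx-q\|^2\le\|x-q\|^2$ for all $x\in C$; for sufficiency take $x=q$. Each of these inequalities is affine in $q$, which proves the first assertion.

For the second, $\{z_n\}$ is bounded and $\|z_n-Tq\|\le\|z_n-Tz_n\|+\|z_n-q\|$. Hence

$$
\|q-Tq\|^2=\|z_n-Tq\|^2-\|z_n-q\|^2-2\langle z_n-q,q-Tq\rangle\le o(1).\qquad\square
$$

**Lemma 2.2**

(i) *If $\mathcal S:\zeta\to H$ is θ-inverse strongly monotone and $0<\lambda\le2\theta$, then $P_\zeta(I-\lambda\mathcal S)$ is nonexpansive, with fixed-point set $VI(\zeta,\mathcal S)$.*

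(ii) *If $\mathcal T:\zeta\to\zeta$ is nonexpansive, $\Lambda:\zeta\to\zeta$ is κ-strictly pseudocontractive and $0<b<1-\kappa$, then $\mathcal T((1-b)I+b\Lambda)$ is nonexpansive.*

*Proof* Let $x,y\in\zeta$ and $d=x-y$. For (i), put $e=\mathcal Sx-\mathcal Sy$. Then

$$
\|d-\lambda e\|^2\le\|d\|^2-\lambda(2\theta-\lambda)\|e\|^2\le\|d\|^2,\tag{5}
$$

and (3) identifies the fixed points. For (ii), put $e=\Lambda x-\Lambda y$. By (4),

$$
\|(1-b)d+be\|^2\le\|d\|^2-b(1-\kappa-b)\|d-e\|^2\le\|d\|^2.\tag{6}
$$

Composing with $P_\zeta$ and $\mathcal T$, respectively, finishes the proof. □

## 3 Main results

We first show that the hypotheses on the graph force it to be complete.

**Proposition 3.1** *If $G$ is symmetric and transitive and $\zeta=V(G)$ dominates a vertex $x_0$, then $E(G)=\zeta\times\zeta$.*

*Proof* For $x,y\in\zeta$, both $(x,x_0)$ and $(y,x_0)$ are edges. Symmetry gives the edge $(x_0,y)$, and transitivity gives $(x,y)$. □

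**Theorem 3.2** *Let $G$ be a symmetric transitive graph on a nonempty closed convex subset $\zeta$ of a real Hilbert space $H$. Let $x_0,y_0\in\zeta$, and suppose that $\zeta$ dominates $x_0$. Let $f,g:\zeta\to H$ be G-contractions with constant $a\in[0,1)$. For $i=1,2$, suppose that*

- *$\mathcal S_i:\zeta\to H$ is $G$-$\theta_i$-inverse strongly monotone and $0<\lambda_i\le2\theta_i$;*
- *$\mathcal B_i=\mathcal T_i((1-b)I+b\Lambda_i)$, where $\mathcal T_i:\zeta\to\zeta$ is G-nonexpansive, $\Lambda_i:\zeta\to\zeta$ is $G$-$\kappa_i$-strictly pseudocontractive and $0<b<1-\kappa_i$;*
- *$\mathfrak F_i=F(\mathcal B_i)\cap G\text{-}VI(\zeta,\mathcal S_i)$ is nonempty.*

*Let $\delta_n,\eta_n,\mu_n,\alpha_n\in[0,1]$ satisfy $\delta_n+\eta_n+\mu_n=1$ and*

(i) *$\delta_n,\eta_n,\mu_n\ge\xi$ for all $n\ge1$ and some $\xi>0$;*

(ii) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.*

*Then exactly one pair $(x^*,y^*)$ satisfies*

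$$
x^*=P_{\mathfrak F_1}f(y^*),\qquad y^*=P_{\mathfrak F_2}g(x^*),\tag{7}
$$

*and the sequences $\{x_n\}$ and $\{y_n\}$ of* (1) *converge strongly to $x^*$ and $y^*$, respectively.*

*Proof* **Step 1: Reduction to one sequence.** By Proposition 3.1, the prefix $G$ may be dropped everywhere. On the subset $C=\zeta\times\zeta$ of the Hilbert space $H\times H$, define

$$
\begin{aligned}
A(x,y)&=\big(P_\zeta(I-\lambda_1\mathcal S_1)x,\ P_\zeta(I-\lambda_2\mathcal S_2)y\big),\\
B(x,y)&=(\mathcal B_1x,\mathcal B_2y),\qquad h(x,y)=(f(y),g(x)).
\end{aligned}
$$

Then $h$ is a contraction with constant $a$. By Lemmas 2.1 and 2.2, the mappings $A,B:C\to C$ are nonexpansive, and $\mathfrak F=F(A)\cap F(B)=\mathfrak F_1\times\mathfrak F_2$ is nonempty, closed and convex. Projections onto products act coordinatewise, so for $z_n=(x_n,y_n)$ the iteration reads

$$
z_{n+1}=\delta_nz_n+\eta_nAz_n+\mu_nu_n,\qquad u_n=P_C\big(\alpha_nh(z_n)+(1-\alpha_n)Bz_n\big).\tag{8}
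$$

Likewise, (7) reads $p=P_{\mathfrak F}h(p)$, which has a unique solution $p$ by Banach's principle.

The form of (8) is invariant under translation, so we take $p$ as the origin. Then $0\in C$ and $A0=B0=0$, and we must show that $z_n\to0$. Put

$$
v=\frac{h(0)}{1-a},\qquad\varphi(u)=2\langle v,u\rangle-\|u\|^2=\|v\|^2-\|u-v\|^2.
$$

Since $P_{\mathfrak F}h(0)=0$, (3) shows that $\varphi\le0$ on $\mathfrak F$.

**Step 2: The recursive inequality.** Let $n\ge1$ and $\beta_n=(1-a)\alpha_n$. By (3) with $y=0$,

$$
\begin{aligned}
\|u_n\|^2&\le\big\langle\alpha_n(h(z_n)-h(0))+(1-\alpha_n)Bz_n+\beta_nv,\ u_n\big\rangle\\
&\le(1-\beta_n)\|z_n\|\|u_n\|+\beta_n\langle v,u_n\rangle.
\end{aligned}
$$

Double this, use $2\|z_n\|\|u_n\|\le\|z_n\|^2+\|u_n\|^2$, and subtract $\|u_n\|^2$ to get

$$
\|u_n\|^2\le(1-\beta_n)\|z_n\|^2+\beta_n\varphi(u_n).\tag{9}
$$

Put $t_n=\mu_n\beta_n$ and $r_n=\|z_n-Az_n\|^2+\|z_n-u_n\|^2$. Note that $0\le t_n\le\alpha_n$ and $\sum_nt_n=\infty$. Applying (4) to (8), and using (9), condition (i) and $\|Az_n\|\le\|z_n\|$, we obtain

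$$
\|z_{n+1}\|^2\le(1-t_n)\|z_n\|^2+t_n\varphi(u_n)-\xi^2r_n.\tag{10}
$$

**Step 3: Convergence.** Fix $\varepsilon>0$. We claim that

$$
t_n\varphi(u_n)-\xi^2r_n\le t_n\varepsilon\quad\text{for all large }n.\tag{11}
$$

Otherwise, along a subsequence,

$$
0\le\xi^2r_n<t_n\big(\varphi(u_n)-\varepsilon\big)\le\alpha_n\|v\|^2.
$$

Along it, $r_n\to0$ and $u_n$ lies in $D=\{u\in C:\varphi(u)\ge\varepsilon\}$, which is the intersection of $C$ with a closed ball. Pass to a further subsequence on which $u_n\rightharpoonup q\in D$. On this subsequence $z_n$ is bounded, $z_n\rightharpoonup q$ and $z_n-Az_n\to0$, because $r_n\to0$. Since $Bz_n=P_CBz_n$ and $h-B$ is Lipschitz, we also have

$$
\|z_n-Bz_n\|\le\|z_n-u_n\|+\alpha_n\|h(z_n)-Bz_n\|\to0.
$$

Lemma 2.1 gives $q\in\mathfrak F$, so $\varphi(q)\le0$. This contradicts $q\in D$ and proves (11).

By (10) and (11), there is $N$ such that $\|z_{n+1}\|^2-\varepsilon\le(1-t_n)(\|z_n\|^2-\varepsilon)$ for all $n\ge N$. Therefore

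$$
\|z_{n+1}\|^2\le\varepsilon+\|z_N\|^2\prod_{j=N}^n(1-t_j),\qquad n\ge N.
$$

The product tends to $0$ because $\sum_jt_j=\infty$. As $\varepsilon$ was arbitrary, $z_n\to0$. □

*Remark 1* Theorem 3.2 contains the corrected form of [14, Theorem 3.2], in which $\lambda_1,\lambda_2\in(0,2\min\{\theta_1,\theta_2\})$. The constants $\theta_i$ are called $\alpha_i$ there. We did not use condition (2), nor the assumption $\mathcal S_i^{-1}(0)\ne\emptyset$ that enters the original proof through [14, Lemma 2.7]. The convexity of $E(G)$ and the further inclusion and domination hypotheses of [14] hold automatically by Proposition 3.1.

*Remark 2* If $\mathcal T_i$ and $\Lambda_i$ have a common fixed point $y$, then $F(\mathcal B_i)=F(\mathcal T_i)\cap F(\Lambda_i)$. Indeed, for $x\in F(\mathcal B_i)$, inequality (6) gives

$$
\|x-y\|^2\le\|x-y\|^2-b(1-\kappa_i-b)\|x-\Lambda_ix\|^2.
$$

Thus $\Lambda_ix=x$, and then $\mathcal T_ix=x$. The reverse inclusion is immediate.

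We also obtain the counterpart of [14, Corollary 3.4].

**Corollary 3.3** *For $i=1,2$, let $\mathcal R_i:\zeta\to\zeta$ be $G$-$\rho_i$-strictly pseudocontractive, let $\mathcal S_i=I-\mathcal R_i$, and let $0<\lambda_i\le1-\rho_i$. Suppose that $\mathfrak F_i=F(\mathcal B_i)\cap F(\mathcal R_i)$ is nonempty, and keep the other hypotheses of Theorem 3.2. Then the sequences* (1) *converge strongly to the unique solution of* (7).

*Proof* The graph is complete by Proposition 3.1. With $d=x-y$ and $e=\mathcal S_ix-\mathcal S_iy$, the hypothesis on $\mathcal R_i$ reads $\|d-e\|^2\le\|d\|^2+\rho_i\|e\|^2$, that is, $\langle d,e\rangle\ge\frac{1-\rho_i}{2}\|e\|^2$. Testing the variational inequality at $y=\mathcal R_ix$ shows that $VI(\zeta,\mathcal S_i)\subseteq F(\mathcal R_i)$, and the reverse inclusion is clear. Apply Theorem 3.2 with $\theta_i=(1-\rho_i)/2$. □

## 4 Examples

The following examples show that both corrections are necessary. In each, take $H=\zeta=\mathbb R$, $E(G)=\mathbb R^2$, $\mathcal T_i=\Lambda_i=I$, $\kappa_i=0$, $b=\frac12$, $\theta_i=1$, and

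$$
\delta_n=\eta_n=\mu_n=\tfrac13,\qquad\alpha_n=\tfrac1{n+1},\qquad x_0=y_0=1.
$$

Conditions (i), (ii) and (2) hold, as do all the graph hypotheses of [14, Theorem 3.2].

*Example 4.1* (The limits) Let $\mathcal S_i=0$, $\lambda_i=1$ and $f(x)=g(x)=x/2$. Then $\mathfrak F_i=\mathbb R$, $x_n=y_n$, and

$$
x_{n+1}=\Big(1-\frac{\alpha_n}{6}\Big)x_n.
$$

Both sequences tend to $0$, in agreement with (7). The printed formula gives $P_{\mathfrak F_1}f(y_0)=\frac12$.

*Example 4.2* (The step sizes) Let $\mathcal S_i=I$, $f=g=0$, $\lambda_1=1$ and $\lambda_2=9$. Then $\mathfrak F_i=\{0\}$ and $\min\{\lambda_1,\lambda_2\}\in(0,2)$, as the printed statement requires. However,

$$
y_{n+1}=-\Big(2+\frac{\alpha_n}{3}\Big)y_n,
$$

so $|y_n|\ge2^n$ and $\{y_n\}$ diverges.

## 5 Conclusion

With its limits and step-size condition corrected, the main theorem of [14] follows from inequality (10) and one weak compactness argument. We note two points.

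(1) The term $-\|u\|^2$ in $\varphi$ supplies all the boundedness that is needed, and the residuals have to vanish only along a subsequence on which (11) fails. This is why the preliminary estimates and condition (2) can be omitted.

(2) The theorem needs no closedness assumption on the graph, such as Property G of [15], because its hypotheses already make the graph complete. It therefore says nothing about incomplete graphs, including those in Examples 4.1 and 4.2 of [14].
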